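# ON THE LOGARITHMIC FACTOR IN THE SPEKTOR-LORD-WILLIS PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax risk of unfolding sphere sizes from chord lengths is found, up to constants, for every uniformly bounded class that is solid and quadratically convex in the singular basis. The logarithmic factor that is known to be spurious for Sobolev ellipsoids turns out to be real when, for example, only square indices are allowed, and no diagonal spectral estimator is then rate minimax. For bounded functions with coefficients of alternating signs, the ideal keep-or-kill risk is attained up to a constant factor and a term of order $1/n$, without the usual logarithmic loss.

## 1. INTRODUCTION

Let $\mathcal N$ be a Poisson process on $[0,1]$ with mean measure $n\,Kf\,d\lambda$, where

$$(Kf)(y)=2\int_y^1 f\,d\mu,\qquad d\mu(x)=x\,dx,\qquad d\lambda(y)=y\,dy .$$

The points of $\mathcal N$ represent the chords cut by a line through a random system of spheres, and $f$ describes the sizes of the spheres. Recovering $f$ from $\mathcal N$ is the Spektor-Lord-Willis (SLW) problem. The following decomposition is due to Dudek and Szkutnik ([6]).

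**Proposition 1.1.** *The functions $\phi_\nu(x)=2\sin[(2\nu+1)\pi x^2/2]$ and $\psi_\nu(y)=2\cos[(2\nu+1)\pi y^2/2]$, $\nu\ge0$, form orthonormal bases of $L^2(\mu)$ and $L^2(\lambda)$, and $K\phi_\nu=b_\nu\psi_\nu$ with $b_\nu=2/[\pi(2\nu+1)]$.*

Write $f=\sum_\nu c_\nu\phi_\nu$, and put

$$Y_\nu=\frac1{nb_\nu}\int\psi_\nu\,d\mathcal N,\qquad \sigma_\nu=\frac1{b_\nu\sqrt n}=\frac{\pi(2\nu+1)}{2\sqrt n}.$$

The empirical coefficient $Y_\nu$ is unbiased for $c_\nu$. We call an estimator *diagonal* if it has the form $\sum_\nu\eta_\nu(Y_\nu)\phi_\nu$ with arbitrary measurable functions $\eta_\nu$. This covers spectral cut-off, linear filters and term-by-term thresholding with deterministic tuning.

Let $M(\tilde f,f)=E_f\|\tilde f-f\|^2$, with the norm of $L^2(\mu)$. Denote by $R_n(\mathcal F)$ the minimax value of $M$ over a class $\mathcal F$, and by $R_n^{\rm d}(\mathcal F)$ the same value for diagonal estimators. The condition $Kf\ge0$, without which there is no experiment, is understood in the definition of every class.

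For the ellipsoid

$$\mathcal F_{a,C}=\Big\{f:\ c_0=1,\ \sum_{\nu\ge1}(2\nu+1)^{2a}c_\nu^2\le C^2\Big\},\qquad a>1/2,$$

the rate $n^{-2a/(2a+3)}$ was attained in [6], but the lower bound was smaller by a power of $\log n$. The reason is that, at $f=\phi_0$, the Fisher information for $c_\nu$ is of order $\sigma_\nu^{-2}\log\nu$, although $Y_\nu$ has variance of order $\sigma_\nu^2$. Szkutnik ([15]) closed the gap by using the pairs $\phi_k+\phi_{k+1}$, for which this logarithm cancels. Wavelet and kernel estimators for other smoothness classes were studied in [1] and [2].

We ask whether the extra information can ever be used. For which classes does the logarithm enter the true minimax rate?

In Section 2 we answer this for all uniformly bounded, solid, quadratically convex classes, by giving explicit formulas for the orders of $R_n$ and $R_n^{\rm d}$. The two orders agree for ellipsoids with non-increasing semi-axes. However, if only square indices are allowed in $\mathcal F_{a,C}$, then

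$$R_n\asymp(n\log n)^{-4a/(4a+5)},\qquad R_n^{\rm d}\asymp n^{-4a/(4a+5)}.$$

For independent Gaussian observations, the risk over quadratically convex classes was found by Donoho, Liu and MacGibbon ([5]). Their formula turns out to describe $R_n^{\rm d}$ rather than $R_n$. The bounds for general Gaussian schemes in [8] have a logarithmic slack, which is the size of the effect studied here.

In Section 3 the positions of the large coefficients are unknown. We construct an estimator, depending only on a bound for $|f|$, whose risk is at most a constant times

$$n^{-1}+\sum_{\nu\geq1}\min(c_\nu^2,\sigma_\nu^2)$$

whenever the numbers $(-1)^\nu c_\nu$, $\nu\ge1$, have a common sign. In white noise such a bound needs an additional logarithmic factor ([3]), even if the signs are known ([4]). The factor also appears in the oracle inequalities for correlated noise in [7] and for Poisson data in [14]. Our inequality covers arbitrary signs too, and it yields exact minimax rates on a scale of sparse classes.

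The underlying mechanism has precedents. Small intensities can make estimation easier ([12]), and so can strong equicorrelation of the noise ([10]). Here the intensity vanishes at $y=1$ and its reciprocal is not integrable. The noise in $Y_\nu$ can therefore be interpolated from the neighbouring coefficients, as in Kolmogorov's theorem on stationary sequences ([9]). The task is to find out how far the unknown signal in those coefficients prevents this.

## 2. THE RESULT FOR QUADRATICALLY CONVEX CLASSES

Throughout, $B\ge2$ is a bound for $|f|$. The letter $A$ and the symbol $\asymp$ involve positive constants that depend only on $B$ and, where these occur, on $a,p,C$.

Let $H_L=1+1/2+\dots+1/L$. Then $H_L\ge\max(1,\log L)$, and $H_L/L$ decreases. For $\nu\ge1$ put $m_\nu=\lceil\nu/2\rceil$, so that

$$|j-\nu|<m_\nu\quad\Longrightarrow\quad j\ge1\ \text{ and }\ \tfrac12\le\sigma_j/\sigma_\nu=b_\nu/b_j\le\tfrac32. \tag{2.1}$$

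We use the variable $t=\pi(1-y^2)\in[0,\pi]$, in which $d\lambda=dt/(2\pi)$ and $\psi_\nu=2(-1)^\nu\sin[(\nu+\frac12)t]$. In particular,

$$|\psi_\nu|\le\min\{2,(2\nu+1)t\},\qquad |\psi_\nu-(-1)^{j-\nu}\psi_j|\le4\min\{1,|j-\nu|t\}. \tag{2.2}$$

If $|f|\le B$, then $Kf\le Bt/\pi$. Let $\mathcal U$ be the set of $f$ with $c_0=1$ and $\sum_{\nu\ge1}|c_\nu|\le1/2$. Since $|b_\nu\psi_\nu|\le b_0\psi_0$, every $f\in\mathcal U$ satisfies $Kf\ge b_0\psi_0/2\ge t/5$.

For probability measures $P\ll Q$, put $J(P,Q)=\log\int(dP/dQ)^2dQ$. This quantity dominates the Kullback-Leibler divergence and does not increase when the data are replaced by a statistic. For Poisson processes with finite mean measures $\gamma\ll\gamma'$, it equals $\int(d\gamma/d\gamma'-1)^2d\gamma'$. Let $P_f$ be the law of $\mathcal N$. We need a form of Assouad's lemma in which the directions need not be orthogonal.

**Lemma 2.1.** *Let $f_\omega=\phi_0+\sum_{\nu=1}^N\omega_\nu u_\nu\in\mathcal U$ for all $\omega\in\{0,1\}^N$, and let $\tilde f$ be an estimator. Suppose that, whenever $\omega$ and $\omega'$ differ only at $\nu$, the laws $Q,Q'$ of $\langle\tilde f,\phi_\nu\rangle$ under $f_\omega,f_{\omega'}$ satisfy $J(Q,Q')\le1$. Then*

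$$\max_\omega M(\tilde f,f_\omega)\ge\frac1{8e}\sum_{\nu=1}^N\langle u_\nu,\phi_\nu\rangle^2 .$$

*Proof.* For such a pair, the two mean square errors in the $\nu$-th coefficient add up to at least $\frac12\langle u_\nu,\phi_\nu\rangle^2\int\min(dQ,dQ')$. The integral is at least $1/(2e)$ by the Bretagnolle-Huber inequality ([16], Lemma 2.6). Average over $\omega$ and sum over $\nu$. ∎

The next lemma bounds the information in the whole process and shows that $Y_\nu$ alone does not carry the logarithm.

**Lemma 2.2.** *Let $f,f'\in\mathcal U$.*

*(a) If $|Kf-Kf'|\le\delta\min(1,Dt)$ for an integer $D\ge1$, then $J(P_f,P_{f'})\le3n\delta^2H_D$.*

*(b) If $f-f'=\delta\phi_\nu$, then the laws $Q,Q'$ of $Y_\nu$ under $f,f'$ satisfy $J(Q,Q')\le150\,\delta^2/\sigma_\nu^2$.*

*Proof.* (a) We have

$$J(P_f,P_{f'})\le\frac{5n\delta^2}{2\pi}\int_0^\pi\min(1,Dt)^2\,\frac{dt}t=\frac{5n\delta^2}{2\pi}\Big(\frac12+\log(\pi D)\Big)\le3n\delta^2H_D .$$

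(b) For $\nu\le3$, use (a) and $|\psi_\nu|\le7\min(1,t)$. For $\nu\ge4$, let $\lambda_\nu,\gamma,\gamma'$ be the images of $d\lambda$, $Kf\,d\lambda$, $Kf'\,d\lambda$ under the map $z=\psi_\nu$. The interval $\pi/2\le t\le\pi$ contains $q=\lfloor(2\nu+1)/8\rfloor\ge1$ full periods of $\psi_\nu$, and $Kf'\ge\pi/10$ on it. The whole interval $[0,\pi]$ is covered by $4q$ periods. Hence $\gamma'\ge\pi\lambda_\nu/40$.

The statistic $Y_\nu$ is a function of the image of $\mathcal N$, which is a Poisson process with mean measure $n\gamma$ or $n\gamma'$. Since $d\gamma-d\gamma'=\delta b_\nu z\,d\lambda_\nu$,

$$J(Q,Q')\le n\delta^2b_\nu^2\int z^2\,\frac{d\lambda_\nu}{d\gamma'}\,d\lambda_\nu\le\frac{40}\pi\,\frac{\delta^2}{\sigma_\nu^2}.\qquad∎$$

To recover the missing information, we give more weight to the longest chords. Let $F_k(t)=\sum_{|j|<k}(1-|j|/k)e^{ijt}$ be the Fejér kernels, and form their logarithmic means

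$$W_L(t)=\frac1{H_L}\sum_{k=1}^L\frac{F_k(t)}k=\sum_{|j|<L}w_L(j)e^{ijt}.$$

The weights $w_L$ are even, lie in $[0,1]$, and satisfy $w_L(0)=1$. For $1\le L\le m_\nu$, define

$$T_{\nu,L}=\frac1{nb_\nu}\int\psi_\nu W_L\,d\mathcal N,\qquad Z_{\nu,L}=\frac{T_{\nu,L}-E_fT_{\nu,L}}{\sigma_\nu}.$$

Note that $T_{\nu,1}=Y_\nu$.

**Lemma 2.3.** *Let $|f|\le B$ and $Kf\ge0$. Then $E_fZ_{\nu,L}^2\le4B/H_L$ and*

$$E_fT_{\nu,L}=c_\nu+\sum_{0<|j-\nu|<L}(-1)^{j-\nu}\,w_L(j-\nu)\frac{b_j}{b_\nu}\,c_j,\tag{2.3}$$

*where $0\le w_L(j-\nu)b_j/b_\nu\le2$. If, in addition, $\nu\le\sqrt n$, $L\le D\le m_\nu$ and $z\ge1$, then*

$$P_f\Big(|Z_{\nu,L}|\ge z\sqrt{H_D/H_L}\Big)\le2\exp\Big(-\frac{zH_D}{9B}\Big).\tag{2.4}$$

*Proof.* The addition formula for the sine gives $\psi_\nu W_L=\sum_{|j|<L}(-1)^jw_L(j)\psi_{\nu+j}$. This proves (2.3), and the bound for the weights follows from (2.1).

From $0\le F_k(t)\le\min\{k,\pi^2/(kt^2)\}$ we obtain $0\le W_L\le L/H_L$ and

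$$H_LW_L(t)\le\int_0^\infty\min\Big(1,\frac{\pi^2}{u^2t^2}\Big)du=\frac{2\pi}t .$$

As $\int_0^\pi W_L\,dt=\pi$, it follows that

$$v:=E_fZ_{\nu,L}^2=\int\psi_\nu^2W_L^2\,Kf\,d\lambda\le\frac{2B}{\pi^2}\int_0^\pi tW_L^2\,dt\le\frac{4B}{H_L}.$$

The variable $Z_{\nu,L}$ is the centred Poisson integral of $h=\psi_\nu W_L/\sqrt n$. Bernstein's inequality for such integrals ([13], Proposition 7) gives

$$P_f(|Z_{\nu,L}|\ge u)\le2\exp\Big(-\frac{u^2}{2v+\frac23u\|h\|_\infty}\Big).$$

For $u=z\sqrt{H_D/H_L}\le z\sqrt{D/L}$, we have $u\|h\|_\infty\le2z\sqrt{LD/n}/H_L\le2z/H_L$. The fraction in the exponent is therefore at least $z^2H_D/(8B+4z/3)\ge zH_D/(9B)$. ∎

A window of width $L$ thus divides the variance by $H_L$, at the price of a bias caused by the neighbours of $\nu$. This suggests the quantities

$$s_{\nu,L}(c)=\sum_{0<|j-\nu|<L}|c_j|,\qquad r_\nu(c)=\min\Big\{c_\nu^2,\ \min_{1\le L\le m_\nu}\Big[\frac{\sigma_\nu^2}{H_L}+s_{\nu,L}(c)^2\Big]\Big\}.$$

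A set $\Theta$ of sequences $c=(c_\nu)_{\nu\ge1}$ is *solid* if, together with $c$, it contains every $c'$ with $|c'_\nu|\le|c_\nu|$ for all $\nu$. It is *quadratically convex* if $\{(c_\nu^2):c\in\Theta\}$ is convex ([5]). Examples are ellipsoids, hyperrectangles and weighted $\ell_p$ balls with $p\ge2$, all with arbitrary semi-axes.

**Theorem 2.4.** *Let $\Theta$ be non-empty, solid and quadratically convex, with $2+2\sum_\nu|c_\nu|\le B$ for all $c\in\Theta$. For $\mathcal F=\{\phi_0+\sum_{\nu\ge1}c_\nu\phi_\nu:\ c\in\Theta\}$ and all $n\ge1$,*

$$R_n(\mathcal F)\asymp\sup_{c\in\Theta}\sum_{\nu\ge1}r_\nu(c),\qquad R_n^{\rm d}(\mathcal F)\asymp\sup_{c\in\Theta}\sum_{\nu\ge1}\min(c_\nu^2,\sigma_\nu^2).$$

*The constants depend only on $B$, and both orders are attained by estimators that are affine in $\mathcal N$.*

*Proof. Upper bounds.* Choose $N$ such that $\sigma_\nu^2/H_\nu\ge B^2$ for $\nu>N$. For those indices, $r_\nu(c)=c_\nu^2$ on $\Theta$. Consider the finitely many sequences $\mathbf L=(L_\nu)$ with $L_\nu\in\{0,\dots,m_\nu\}$ and $L_\nu=0$ for $\nu>N$. By Lemma 2.3, the estimator $\hat f_{\mathbf L}=\phi_0+\sum_{L_\nu\ge1}T_{\nu,L_\nu}\phi_\nu$ has risk at most $4B\,U_{\mathbf L}(c)$, where

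$$U_{\mathbf L}(c)=\sum_{L_\nu=0}c_\nu^2+\sum_{L_\nu\ge1}\Big[\frac{\sigma_\nu^2}{H_{L_\nu}}+s_{\nu,L_\nu}(c)^2\Big].$$

We have $\min_{\mathbf L}U_{\mathbf L}(c)=\sum_\nu r_\nu(c)$. Let $V$ be the supremum of this quantity over $\Theta$.

The function $x\mapsto(\sum_j\sqrt{x_j})^2$ is concave, so each $U_{\mathbf L}$ is concave in $(c_\nu^2)$. Hence the vectors that lie coordinatewise below $(U_{\mathbf L}(c))_{\mathbf L}$ for some $c\in\Theta$ form a convex set. This set misses the open orthant in which all coordinates exceed $V$. A separating hyperplane gives a probability vector $(p_{\mathbf L})$ with $\sum p_{\mathbf L}U_{\mathbf L}\le V$ on $\Theta$. By convexity of the loss, the estimator $\sum p_{\mathbf L}\hat f_{\mathbf L}$ has risk at most $4BV$ on $\mathcal F$.

The same argument with $L_\nu\in\{0,1\}$ produces a diagonal estimator and the second upper bound.

*Lower bounds.* Fix $c\in\Theta$. Let $D_\nu$ be the largest $L\le m_\nu$ with $s_{\nu,L}^2\le\sigma_\nu^2/H_L$. It exists because $s_{\nu,1}=0$. Put

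$$e_\nu=\sigma_\nu/\sqrt{H_{D_\nu}},\qquad h_\nu=\min(|c_\nu|,e_\nu),$$

so that $r_\nu(c)\le2h_\nu^2$.

If $D_\nu=m_\nu$, let $u_\nu=h_\nu\phi_\nu$. Otherwise, $s_{\nu,D_\nu+1}>\sigma_\nu/\sqrt{H_{D_\nu+1}}\ge e_\nu/2$, and we let

$$u_\nu=h_\nu\Big[\phi_\nu-\sum_{0<|j-\nu|\le D_\nu}(-1)^{j-\nu}q_{\nu j}\frac{b_\nu}{b_j}\phi_j\Big],\qquad q_{\nu j}=\frac{|c_j|}{s_{\nu,D_\nu+1}} .\tag{2.5}$$

The $q_{\nu j}$ add up to one, and so $Ku_\nu=h_\nu b_\nu\sum_jq_{\nu j}[\psi_\nu-(-1)^{j-\nu}\psi_j]$. In both cases, (2.2) gives

$$|Ku_\nu|\le5h_\nu b_\nu\min(1,D_\nu t).\tag{2.6}$$

Many of the $u_\nu$ may involve the same $\phi_j$, and we must check that their sums stay in the class. Fix $j$, and let $I$ be the set of $\nu$ with $0<|j-\nu|\le D_\nu<m_\nu$. By (2.1), this set is finite and

$$|\langle u_\nu,\phi_j\rangle|\le3|c_j|\,h_\nu/e_\nu,\qquad\nu\in I.$$

Among the elements of $I$ on one side of $j$, if there are any, choose $k$ with the largest $D_k$. Every other element $\nu$ on that side satisfies $0<|\nu-k|<D_k$. By (2.1) and $D_\nu\le D_k$, it also satisfies $e_\nu\ge e_k/2$. The sum of $h_\nu/e_\nu$ over that side is therefore at most $1+2s_{k,D_k}/e_k\le3$. Adding the two sides and the term $\nu=j$, we get

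$$\sum_\nu|\langle u_\nu,\phi_j\rangle|\le19|c_j|.\tag{2.7}$$

Take $\kappa=1/(19B)$ and any $N$. By (2.7) and solidity, all the functions $f_\omega=\phi_0+\kappa\sum_{\nu\le N}\omega_\nu u_\nu$ belong to $\mathcal F\cap\mathcal U$. If $\omega$ and $\omega'$ differ only at $\nu$, then (2.6) and Lemma 2.2(a) give

$$J(P_{f_\omega},P_{f_{\omega'}})\le75\kappa^2h_\nu^2/e_\nu^2\le1 .$$

Since $\langle u_\nu,\phi_\nu\rangle=h_\nu$, Lemma 2.1 yields $R_n(\mathcal F)\ge\kappa^2\sum_{\nu\le N}r_\nu(c)/(16e)$. Let $N\to\infty$ and take the supremum over $c$.

For diagonal estimators, take $u_\nu=\min(|c_\nu|,\sigma_\nu)\phi_\nu$ instead. The hypothesis of Lemma 2.1 then follows from Lemma 2.2(b), because $150\kappa^2\le1$. ∎

For a non-empty set $S$ of positive integers, let $\mathcal F_{a,C}(S)$ consist of those $f\in\mathcal F_{a,C}$ for which $c_\nu=0$ outside $S\cup\{0\}$. For $\nu\in S$, let $d_\nu$ be the distance from $\nu$ to the nearest other element of $S\cup\{0\}$.

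**Corollary 2.5.** *(a) If $\Theta=\{c:\sum c_\nu^2/\alpha_\nu^2\le1\}$, where $(\alpha_\nu)$ is positive, non-increasing and square summable, then $R_n(\mathcal F)\asymp R_n^{\rm d}(\mathcal F)$.*

*(b) For $a>1/2$ and $C>0$, uniformly in $n$ and $S$,*

$$R_n(\mathcal F_{a,C}(S))\asymp\inf_{N\ge1}\Big\{N^{-2a}+\frac1n\sum_{\nu\in S,\ \nu<N}\frac{\nu^2}{\log(1+d_\nu)}\Big\}.$$

*The order of $R_n^{\rm d}(\mathcal F_{a,C}(S))$ is given by the same formula without the logarithm.*

*Proof.* (a) For $c\in\Theta$, define $\bar c$ by $\bar c_\nu^2=(c_\nu^2+c_{\nu+1}^2)/2$. Then $\bar c\in\Theta$, and $s_{\nu,L}(\bar c)^2\ge\bar c_{\nu-1}^2\ge c_\nu^2/2$ for $L\ge2$. Hence $r_\nu(\bar c)\ge\min(c_\nu^2,\sigma_\nu^2)/2$, and Theorem 2.4 applies.

(b) Let $\Theta$ be the corresponding set of coefficients, and put $v_\nu=\sigma_\nu^2/H_{d_\nu}$ for $\nu\in S$. The choice $L=\min(d_\nu,m_\nu)\ge d_\nu/2$ gives $r_\nu(c)\le2\min(c_\nu^2,v_\nu)$.

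Conversely, for each $\nu\in S$ with $d_\nu<m_\nu$, pick $\nu'\in S$ at distance $d_\nu$. Given $c\in\Theta$, put

$$\bar c_j^2=\theta\Big(c_j^2+\sum_{\nu:\,\nu'=j}c_\nu^2\Big),\qquad\theta=(1+4^a)^{-1}.$$

By (2.1), $\bar c\in\Theta$. Considering $L\le d_\nu$ and $L>d_\nu$ separately, we find $r_\nu(\bar c)\ge\theta\min(c_\nu^2,v_\nu)$. Thus $R_n\asymp\sup_\Theta\sum_{\nu\in S}\min(c_\nu^2,v_\nu)$.

With $V_N=\sum_{\nu\in S,\,\nu<N}v_\nu$, this supremum is at most $V_N+C^2N^{-2a}$ for every $N$. Now let $N$ be the largest integer with $V_N\le N^{-2a}$, and let $\theta'=\min(1,4^{-a}C^2)$. Take $c_\nu^2=\theta'(N+1)^{-2a}v_\nu/V_{N+1}$ for $\nu\in S$, $\nu\le N$, and $c_\nu=0$ otherwise. Then $c\in\Theta$ and $c_\nu^2\le v_\nu$. The supremum is therefore at least $\theta'(N+1)^{-2a}\ge(V_N+N^{-2a})/A$. For $R_n^{\rm d}$, repeat this paragraph with $v_\nu=\sigma_\nu^2$. ∎

When $S$ contains all positive integers, part (b) gives the rate of [15]. For $S=\{k^r:k\ge1\}$ with a fixed integer $r\ge2$, the sum in (b) is of order $N^{2+1/r}/\log N$. Hence, as $n\to\infty$,

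$$R_n\asymp(n\log n)^{-2a/(2a+2+1/r)},\qquad R_n^{\rm d}\asymp n^{-2a/(2a+2+1/r)},$$

with constants that also depend on $r$.

## 3. THE RESULT FOR SPARSE CLASSES

When the large coefficients have to be located, the usual threshold for $Y_\nu$ is of order $\sigma_\nu\sqrt{\log\nu}$. For $T_{\nu,L}$, a threshold smaller by the factor $\sqrt{H_L}$ is enough. A large value of $T_{\nu,L}$ may, however, be caused by any coefficient in the window. We therefore require all narrower windows to confirm it.

Put $\beta=82B$. An index $1\le\nu\le\sqrt n$ is *kept* if, for some sign $\epsilon=\pm1$ and some $L\le m_\nu$,

$$\epsilon\,T_{\nu,k}\ge\beta\sigma_\nu\sqrt{H_\nu/H_L}\qquad\text{for all }k=1,\dots,L.\tag{3.1}$$

Define

$$\hat f_n=Y_0\phi_0+\sum_{\nu\text{ kept}}Y_\nu\phi_\nu .$$

We say that two indices $j,\nu\ge1$ are *opposed* if $(-1)^{j-\nu}c_jc_\nu<0$. The two indices in the pair $\phi_k+\phi_{k+1}$ are an example. Let $s^-_{\nu,L}$ be the sum of $|c_j|$ over the indices $j$ that are opposed to $\nu$ and satisfy $|j-\nu|<L$.

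**Theorem 3.1.** *For every $n\ge1$ and every $f$ with $|f|\le B$ and $Kf\ge0$,*

$$M(\hat f_n,f)\le A\Big[\frac1n+\sum_{\nu\ge1}\min(c_\nu^2,\rho_\nu)\Big],\qquad \rho_\nu=\min_{1\le L\le m_\nu}\Big[\sigma_\nu^2\frac{H_\nu}{H_L}+(s^-_{\nu,L})^2\Big].$$

*In particular, if no two indices are opposed, then*

$$M(\hat f_n,f)\le A\Big[\frac1n+\sum_{\nu\ge1}\min(c_\nu^2,\sigma_\nu^2)\Big].$$

*Proof.* The second bound follows from the first with $L=m_\nu$, since $H_\nu\le2H_{m_\nu}$. Note that $\rho_\nu\ge\sigma_\nu^2$. If $G_\nu$ is the event that $\nu$ is kept, then

$$M(\hat f_n,f)={\rm Var}_fY_0+\sum_{\nu>\sqrt n}c_\nu^2+\sum_{1\le\nu\le\sqrt n}c_\nu^2P_f(G_\nu^c)+\sum_{1\le\nu\le\sqrt n}\sigma_\nu^2E_f\big[Z_{\nu,1}^2\mathbf 1_{G_\nu}\big].$$

The first term is at most $B\sigma_0^2\le A/n$. In the second, $\sigma_\nu\ge1$ and $|c_\nu|\le B$, so that $c_\nu^2\le B^2\min(c_\nu^2,\rho_\nu)$.

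*The third term.* It suffices to consider indices with $|c_\nu|>4\beta\sqrt{\rho_\nu}$. Let $L$ attain the minimum in $\rho_\nu$, and let $\epsilon$ be the sign of $c_\nu$. By (2.3),

$$\epsilon E_fT_{\nu,k}\ge|c_\nu|-2s^-_{\nu,L}\ge|c_\nu|-2\sqrt{\rho_\nu},\qquad k\le L,$$

while the threshold in (3.1) is at most $\beta\sqrt{\rho_\nu}$. On $G_\nu^c$, we therefore have $|Z_{\nu,k}|\ge|c_\nu|/(2\sigma_\nu)$ for some $k\le L$.

Put $\zeta=|c_\nu|/(36B\sigma_\nu)\ge2$. By (2.4), with both window indices equal to $k$, and by $2H_k\ge1+\log k$,

$$P_f(G_\nu^c)\le2\sum_{k\ge1}e^{-2\zeta H_k}\le2e^{-\zeta}\sum_{k\ge1}k^{-\zeta}\le4e^{-\zeta}.$$

Hence $c_\nu^2P_f(G_\nu^c)\le A\sigma_\nu^2\zeta^2e^{-\zeta}\le A\min(c_\nu^2,\rho_\nu)$.

*The fourth term.* By (2.4), $E_fZ_{\nu,1}^4\le A$. The $\nu$-th summand is thus at most $A\sigma_\nu^2P_f(G_\nu)^{1/2}$, which settles the indices with $|c_\nu|>\sigma_\nu$.

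For each remaining $\nu$, let $D=D(\nu)$ be the largest integer not exceeding $m_\nu$ such that $\sum_{|j-\nu|<D}|c_j|\le\sigma_\nu$. By (2.3), $|E_fT_{\nu,k}|\le2\sigma_\nu$ for $k\le D$. Suppose that (3.1) holds with some $L$, and take $k=\min(L,D)$. Then $H_\nu/H_L\ge H_D/H_k\geq1$, and so

$$|Z_{\nu,k}|\ge(\beta-2)\sqrt{H_D/H_k}\ge81B\sqrt{H_D/H_k}.$$

A union bound over $k\le D$ and (2.4) give $P_f(G_\nu)\le2De^{-9H_D}\le2D^{-8}$. It remains to bound $\sum\sigma_\nu^2D(\nu)^{-4}$.

The indices with $D(\nu)=m_\nu$ contribute at most $An^{-1}\sum\nu^{-2}$. If $D=D(\nu)<m_\nu$, then $\sum_{|j-\nu|\le D}|c_j|>\sigma_\nu$. By (2.1), this implies $\sum_{|j-\nu|\le D}\min(|c_j|,\sigma_j)\ge\sigma_\nu/2$, and the Cauchy-Schwarz inequality gives

$$\sigma_\nu^2\le4(2D+1)\sum_{|j-\nu|\le D}\min(c_j^2,\sigma_j^2).$$

For a given $D$, each $j$ occurs in at most $2D+1$ of these sums. Such indices therefore contribute at most

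$$\sum_{D\ge1}\frac{4(2D+1)^2}{D^4}\sum_{j\ge1}\min(c_j^2,\sigma_j^2)\le A\sum_{j\ge1}\min(c_j^2,\rho_j).\qquad∎$$

If only $L=1$ is allowed in (3.1), one obtains ordinary hard thresholding. The same proof then gives the first bound with $\sigma_\nu^2H_\nu$ in place of $\rho_\nu$.

We finally show that the ratio $H_\nu/H_L$ gives the right rates. For $D\in\{1,2,\dots,\infty\}$, let $\mathcal G_D$ be the class of $f$ such that

$$c_0=1,\qquad\sum_{\nu\ge1}(2\nu+1)^{ap}|c_\nu|^p\le C^p,$$

and any two opposed indices are at distance at least $D$. Thus $\mathcal G_1$ has no restriction on signs, while in $\mathcal G_\infty$ the signs alternate. For $p\le2$, these are subclasses of $\mathcal F_{a,C}$.

**Theorem 3.2.** *Let $a>1/2$, $0<p\le2/(a+1)$ and $C>0$. For all sufficiently large $n$, uniformly in $D$,*

$$R_n(\mathcal G_D)\asymp\Big(\frac{\log n}{n\log(1+\min(D,n))}\Big)^{a/(a+1)},\qquad R_n^{\rm d}(\mathcal G_D)\asymp\Big(\frac{\log n}n\Big)^{a/(a+1)}.$$

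*The first rate is attained by $\hat f_n$, which depends on the class only through a bound $B$ for $|f|$.*

*Proof.* Put $\varepsilon^2=H_n/(nH_{\min(D,n)})$, so that $1/n\le\varepsilon^2\le H_n/n$. For $\nu\le n$, the choice $L=\min(D,m_\nu)$ gives $s^-_{\nu,L}=0$ and $\rho_\nu\le A\nu^2\varepsilon^2$. For $\nu>n$, we have $c_\nu^2\le C^2\nu^2\varepsilon^2$. Let $q=2/(a+1)$, so that $p\le q<2$ and $2-q=aq$. Then

$$\sum_\nu\min(c_\nu^2,\rho_\nu)\le A\sum_\nu|c_\nu|^q(\nu\varepsilon)^{2-q}=A\varepsilon^{aq}\sum_\nu(\nu^a|c_\nu|)^q\le A\varepsilon^{aq}.$$

Since $1/n\le\varepsilon^{aq}$, Theorem 3.1 gives the first upper bound. The second follows from the same calculation for hard thresholding, with $\varepsilon^2=H_n/n$.

For the lower bounds, let $N=\lceil\varepsilon^{-1/(a+1)}\rceil$. For large $n$, we have $16\le N\le n$ and $\log N\asymp H_n$. For $N\le k<2N$, put $f_k=\phi_0+\kappa\varepsilon u_k$, where

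$$u_k=\frac{\phi_k}{b_k}-(-1)^D\frac{\phi_{k+D}}{b_{k+D}}\quad\text{if }D\le N,\qquad u_k=\frac{\phi_k}{b_k}\quad\text{if }D>N.$$

The function $f_k-\phi_0$ has at most two non-zero coefficients. Their indices are below $3N$ and their moduli are at most $A\kappa N^{-a}$. Hence $f_k\in\mathcal G_D\cap\mathcal U$ for a small constant $\kappa$. By (2.2), $|Ku_k|\le4\min\{1,\min(D,N)t\}$. After decreasing $\kappa$, Lemma 2.2(a) gives

$$J(P_{f_k},P_{\phi_0})\le48\kappa^2H_n\le\tfrac12\log N .$$

By Fano's inequality ([16]), every rule for identifying $k$ has average error probability at least $1-(\frac12\log N+\log2)/\log N\ge1/4$. For $k<k'$, comparison of the $k$-th coefficients gives $\|f_k-f_{k'}\|\ge\kappa\varepsilon N$. Consequently,

$$R_n(\mathcal G_D)\ge(\kappa\varepsilon N)^2/16\ge\kappa^2\varepsilon^{aq}/16.$$

For diagonal estimators, take $\varepsilon^2=H_n/n$ and the corresponding $N$. For $N\le k<2N$, let $f_k=\phi_0+\delta_k\phi_k$ with $\delta_k=\kappa\varepsilon/b_k\ge\kappa\varepsilon N$. Choose $\kappa$ so small that $f_k\in\mathcal G_\infty\cap\mathcal U$ and $150\kappa^2H_n\le\log N$. Let $\Omega_k$ be the event $|\eta_k(Y_k)|\ge\delta_k/2$.

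If $P_{f_k}(\Omega_k)\le1/2$ for some $k$, then the risk at $f_k$ is at least $\delta_k^2/8$. Otherwise, the Cauchy-Schwarz inequality and Lemma 2.2(b) give

$$\tfrac14\le P_{f_k}(\Omega_k)^2\le NP_{\phi_0}(\Omega_k)\qquad\text{for every }k,$$

and the risk at $\phi_0$ is at least $\sum_k\delta_k^2/(16N)$. In both cases, the maximal risk is at least $(\kappa\varepsilon N)^2/16$, which is of the required order. ∎

As in [15], the classes above do not impose $f\ge0$. Since $|\phi_\nu|\le(2\nu+1)\phi_0$, a smaller $\kappa$ makes the functions in the proof of Theorem 2.4 non-negative whenever $\sum(2\nu+1)|c_\nu|$ is bounded on $\Theta$, with constants that then depend on this bound. This covers Corollary 2.5(b) for $a>3/2$. The same device works in Theorem 3.2 for $a\ge1$. In these cases the rates are unchanged by the constraint $f\ge0$. We make no such claim for the remaining cases.

The constructions in [6] and [15] can be compared in the language of electrostatics. Regard $(-1)^\nu b_\nu c_\nu$ as a charge placed at $\nu$, and the Fisher information as a logarithmic energy. Nearest-neighbour distances then enter Corollary 2.5(b) much as they enter Onsager's inequality ([11]). The perturbations in [6] are single charges, with energy of order $\log\nu$. Those in [15] are essentially dipoles, with bounded energy, and (2.5) extends that idea by screening each charge with whatever the class allows nearby. On a Sobolev ellipsoid, screening at distance one is always possible, and the logarithm disappears. Gaps in the spectrum or restrictions on signs can prevent such screening, and then the logarithm improves the attainable rate.

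## REFERENCES

[1] B. Ćmiel, *An adaptive wavelet shrinkage approach to the Spektor-Lord-Willis problem*, J. Multivariate Anal. 101 (2010), 1458–1470.

[2] B. Ćmiel, Z. Szkutnik, J. Wojdyła, *Asymptotic confidence bands in the Spektor-Lord-Willis problem via kernel estimation of intensity derivative*, Electron. J. Stat. 12 (2018), 194–223.

[3] D.L. Donoho, I.M. Johnstone, *Ideal spatial adaptation by wavelet shrinkage*, Biometrika 81 (1994), 425–455.

[4] D.L. Donoho, I.M. Johnstone, J.C. Hoch, A.S. Stern, *Maximum entropy and the nearly black object*, J. Roy. Statist. Soc. Ser. B 54 (1992), 41–81.

[5] D.L. Donoho, R.C. Liu, B. MacGibbon, *Minimax risk over hyperrectangles, and implications*, Ann. Statist. 18 (1990), 1416–1437.

[6] A. Dudek, Z. Szkutnik, *Minimax unfolding of the spheres size distribution from linear sections*, Statist. Sinica 18 (2008), 1063–1080.

[7] I.M. Johnstone, B.W. Silverman, *Wavelet threshold estimators for data with correlated noise*, J. Roy. Statist. Soc. Ser. B 59 (1997), 319–351.

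[8] A. Juditsky, A. Nemirovski, *Near-optimality of linear recovery in Gaussian observation scheme under $\|\cdot\|_2^2$-loss*, Ann. Statist. 46 (2018), 1603–1629.

[9] A.N. Kolmogorov, *Stationary sequences in Hilbert space*, Bull. Moscow State Univ. Math. 2 (1941), no. 6, 1–40 [in Russian].

[10] S. Kotekal, C. Gao, *Sparsity meets correlation in Gaussian sequence model*, arXiv:2312.09356.

[11] L. Onsager, *Electrostatic interaction of molecules*, J. Phys. Chem. 43 (1939), 189–196.

[12] K. Ray, J. Schmidt-Hieber, *Minimax theory for a class of non-linear statistical inverse problems*, arXiv:1512.00218.

[13] P. Reynaud-Bouret, *Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities*, Probab. Theory Related Fields 126 (2003), 103–153.

[14] P. Reynaud-Bouret, V. Rivoirard, *Near optimal thresholding estimation of a Poisson intensity on the real line*, Electron. J. Stat. 4 (2010), 172–238.

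[15] Z. Szkutnik, *A note on minimax rates of convergence in the Spektor-Lord-Willis problem*, Opuscula Math. 30 (2010), 203–207.

[16] A.B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.
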